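# PLAUDIT: Policy Learning from Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** General guarantees for imitation learning bound a policy's failure rate by roughly the inverse of the amount of data. They promise a flight about as long as the training. We ask what is achievable on a given system when the teacher knows the state and the dynamics, has no model of the sensor, and may neither crash nor reset. We prove that, for every system and every specification, learning a certified policy from a class $\Pi$ takes as long as checking one given policy, up to a factor $O(\log|\Pi|)$ and some slack in the accuracy assumed of the class. Our algorithm, PLAUDIT, turns any safe test into a teacher. The test may be adaptive, may be arbitrarily long, and need only return one bit. We use this reduction to identify, up to a polynomial, the training time needed to keep errors from compounding. Under a drift condition and a covering condition, crash-free training then takes time polylogarithmic in the certified time to failure, even with a noisy sensor. On a model canyon of width $k$, $O(k^2\log|\Pi|)$ steps yield a mean time to failure of $\exp(\Omega(k/\log k))$. On the same task, cloning, DAgger and PLATO can be held to a median time to failure linear in their training time.

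## I. Introduction

A robot that must act from raw sensor readings can be taught by a controller that sees the true state. Kahn, Zhang, Levine and Abbeel [1] set out what such training should achieve. It should need no model of the sensor, no resets and no crashes, and it should produce a policy with a long mean time to failure (MTTF). Their algorithm, PLATO, pulls a model-predictive teacher toward the learner, so that the training states resemble those the learner will meet.

Two problems remain. First, the bound in [1] requires the teacher to be within KL divergence $O(T^{-2})$ of the learner for horizon $T$. Such a teacher is nearly the learner, and the analysis does not show that it is safe. Second, matching the learner's states is the wrong target when failures must be rare. A state that the learner meets once a year will be missing from a week of its own data. It is not clear which states a teacher should visit instead, or how much can be gained.

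We propose PLAUDIT, in which the teacher is an *audit*: any safe procedure for deciding whether a given policy is fit to deploy. From the audit we derive a weight for each visited state. The learner is updated on the weighted examples and audited again. Training inherits the audit's safety and needs no resets.

We prove three results.

1. **Training reduces to auditing** (Theorem 1, Corollary 1). If $\Pi$ contains a sufficiently accurate policy, then $O(\log|\Pi|)$ runs of any audit produce a policy that passes it. The number of runs does not depend on the audit's length. Conversely, every certifying learner is an audit.
2. **Traps determine the cost of reliability** (Theorem 2, Corollary 2). The time needed to stop errors from compounding is polynomially related to the time needed to find every set of states in which they could compound. That time can be polylogarithmic in the resulting MTTF.
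3. **Following the learner can be exponentially worse** (Section VI). The lower bound allows the learned policy to have any form and any amount of memory.

## II. Related Work

DAgger [2] reduces imitation to online learning on the learner's own states, and coaching [3] adapts the labels. Minimax analyses give errors of order $1/n$ from $n$ demonstrations and show that interaction does not improve this rate on worst-case systems [4], [5]. A recent certificate for learned controllers has the same rate under a coverage assumption [6]. We fix the system and ask for the best teacher on it.

Other methods leave the learner's distribution on purpose. They inject action noise [7], [8], or add adversarial disturbances, as SAFE-GIL does on empirical grounds [9]. Intervention rules keep exploration safe [10]. Safety can also be proved from densely sampled states when the sensor and the policy are regular [11], [12]. We assume no regularity of either.

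Demonstrating very low failure rates by ordinary operation is infeasible [13]. This motivates rare-event testing [14] and synthesis guided by counterexamples [15]. The closest theoretical precedent is learning from equivalence queries by halving [16], [17]. There, a failed check returns a counterexample. With a noisy sensor every policy makes mistakes, and a rejection need not single out any of them. Reductions in the opposite direction, from testing to learning, are classical [18].

Several of our tools are borrowed. Representing a test by bets is the discrete form of optional decomposition [19] and underlies testing by betting [20]. Sandroni [21] and Vovk and Shafer [22] show that a forecaster who keeps adapting can pass any test that the truth passes. Our policy must stay frozen throughout each audit, since otherwise passing would say nothing about deployment. Weighting examples by a cost-to-go follows [23]. We also use exponential weights [24], a metric majority rule [25] and a drift argument [26].

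## III. Preliminaries and Overview

The system has states $x$, actions $u$, observations $o$ and known dynamics $p(x'|x,u)$. All sets, including the outcomes of coin tosses, are finite. No bound depends on their sizes. An expert $\pi^*$ maps states to actions, and a known loss $\ell(x,u)\in[0,1]$ satisfies $\ell(x,\pi^*(x))=0$. The loss is *metric* if $\ell(x,u)=\mathrm{dist}(u,\pi^*(x))$ for a metric on actions. The 0-1 loss and truncated Euclidean distance are examples.

The sensor $\sigma(o|x)$ is unknown. Together with a policy $\pi(u|o)$, it defines a *kernel* $q(u|x)=\sum_o\sigma(o|x)\pi(u|o)$. A *specification* $\mathcal S$ is any set of kernels, such as those whose MTTF exceeds a given value.

The learner has a finite class $\Pi$ of deterministic policies, with $\ln|\Pi|\le d$. Weights $w$ on $\Pi$ define two further policies:

- The *mixture* draws a fresh $\pi\sim w$ at each step and plays $\pi(o)$.
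- For a metric loss, the *vote* plays the center of a smallest closed ball that contains more than half of the weight of the actions $\pi(o)$.

During training the teacher sees $x_t$, the policy proposes $u_t$, and the teacher executes an action of its own choice. We write $\ell_t=\ell(x_t,u_t)$. A flight is *safe* if, from every start in a given set $X_{\rm safe}$, it stays in that set with probability one, whatever is observed or proposed.

Proposals are *$\epsilon$-accurate* if the expectation of $\ell_t$, given the past and $x_t$, is always at most $\epsilon$. A policy is $\epsilon$-accurate if its proposals are. For a fixed sensor, it suffices that the expected loss is at most $\epsilon$ at every state. We also allow *drifting* sensors, which may depend on the whole past. The analysis in [1] assumes a state-wise error bound for the learned policy. We assume one only for an unknown member of $\Pi$.

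**Definition 1.** An *audit* is a safe, possibly randomized flight of at most $m$ steps that sees states and proposals and ends with a verdict $\rho\in\{0,1\}$, where $1$ means rejection. From every safe start:

- it has *level* $(\epsilon,\alpha)$ if it rejects any $\epsilon$-accurate proposals with probability at most $\alpha$;
- it is *$\beta$-sound* for $\mathcal S$ if it accepts proposals drawn from any kernel $q\notin\mathcal S$ with probability at most $\beta$.

**Definition 2.** A *certifying learner* for $\mathcal S$ with parameters $(\epsilon,\alpha,\beta)$ makes one safe flight from any safe start. It then abstains or outputs a mixture or vote over $\Pi$, subject to two conditions.

- For every fixed sensor, the probability that it outputs a policy violating $\mathcal S$ is at most $\beta$.
- If some member of $\Pi$ is $\epsilon$-accurate, under a fixed or drifting sensor, it abstains with probability at most $\alpha$.

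The first condition holds even when the class is poor. For a given system and specification, let $m(\epsilon,\alpha,\beta)$ be the length of the shortest audit with these parameters. Let $n_d(\epsilon,\alpha,\beta)$ be the least flight time that suffices for certified learning with every observation space and every class satisfying $\ln|\Pi|\le d$.

## IV. Policy Learning from Audits

Auditing the members of $\Pi$ one at a time takes $|\Pi|$ audits. Reusing the data from one audit for all members does not work either, because an adaptive audit visits different states for different policies. PLAUDIT instead measures how much each mistake contributes to rejection, and charges every member of the class at that rate.

### A. Algorithm Description

**Stakes.** Let $\mathcal H_t$ be the audit's history up to $x_t$, including its coin tosses. A *stake system* consists of numbers $V_t,b_t\ge0$, determined by $\mathcal H_t$, such that for arbitrary proposals
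$$
\mathbb E V_1\le\alpha,\qquad V_{m+1}\ge\rho,\qquad
\mathbb E[V_{t+1}-V_t\mid\mathcal H_t,u_t]\le b_t(\ell_t-\epsilon).\tag{1}
$$
If the audit ends early, $V_t$ stays constant and $b_t=0$. Lemma 1 shows that every audit of level $(\epsilon,\alpha)$ has a stake system.

The total stake can grow with the audit's length, so we cap it at a budget $B$:
$$
c_t=\min\Big(B,\sum_{s\le t}b_s\Big)-\min\Big(B,\sum_{s<t}b_s\Big).\tag{2}
$$

**Training the learner.** Let $\epsilon_0$ be the accuracy assumed of the best member of $\Pi$. The *mixture version* requires $\Delta=\epsilon-\epsilon_0>0$. It uses $B=2/\Delta$, $\eta=\Delta/(2\epsilon)$, and the weighted supervised loss
$$
F(\pi)=\frac1B\sum_t c_t\,\ell(x_t,\pi(o_t)).\tag{3}
$$
The *voting version* is for metric losses and uses $B=1/\epsilon$ and $\eta=1$. Put $G_t=\sum_{s\le t}c_s\ell_s$ and $g_t=\min(1,G_t)-\min(1,G_{t-1})$. Its loss is
$$
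F(\pi)=\sum_t g_t\,\mathbf 1\big[2\ell(x_t,\pi(o_t))\ge\ell_t\big].\tag{4}
$$
In both versions $F(\pi)\in[0,1]$.

> **Algorithm 1: PLAUDIT**
>
> 1. Let $w_1$ be uniform on $\Pi$.
> 2. For $i=1,\dots,R$:
>    - Let $\pi_i$ be the mixture, or the vote, defined by $w_i$.
>    - From the current state, run the audit on the frozen policy $\pi_i$. Record the states, observations, proposals and the verdict $\rho_i$.
>    - Compute $F_i$ by (3) or (4), and set $w_{i+1}(\pi)\propto w_i(\pi)e^{-\eta F_i(\pi)}$.
> 3. Draw $I$ uniformly from $\{1,\dots,R\}$. Output $\pi_I$ if $\rho_I=0$, and abstain otherwise.

### B. Relationship to previous work

| Approach | Source of training states |
|---|---|
| Cloning | the expert |
| DAgger, coaching | a mixture of expert and learner |
| PLATO | a planner pulled toward the learner |
| SAFE-GIL | the expert with adversarial disturbances |
| PLAUDIT | any safe audit of the learner |

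Consider the audit that flies the learner for one episode and rejects with probability equal to the normalized cost. With this audit, PLAUDIT is a weighted form of DAgger. Other audits can take over before a crash, steer to rare states, or choose where to go next from the mistakes seen so far. The analysis below covers all of them.

## V. Theoretical Analysis

### A. Training reduces to auditing

**Lemma 1.** *Every audit of level $(\epsilon,\alpha)$ has a stake system. Moreover, take any stake system, any proposals, and any $1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$ with $\lambda_t$ determined by $(\mathcal H_t,u_t)$. Then*
$$
\mathbb E\rho\le\alpha+\mathbb E\Big[\sum_t\lambda_tb_t(\ell_t-\epsilon)+1-\lambda_m\Big].\tag{5}
$$

*Proof.* Set $V_{m+1}=\rho$ and work backward. Let $Q_t(u)=\mathbb E[V_{t+1}\mid\mathcal H_t,u_t=u]$, which depends only on the audit and the dynamics. Define
$$
V_t=\max\Big\{\sum_u\mu(u)Q_t(u)\ :\ \sum_u\mu(u)\ell(x_t,u)\le\epsilon\Big\},
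$$
where $\mu$ ranges over distributions on actions. The expert's action is feasible. Linear programming duality therefore gives $b_t\ge0$ with
$$
Q_t(u)\le V_t+b_t(\ell(x_t,u)-\epsilon)\quad\text{for every }u.
$$
The maximizing distributions form $\epsilon$-accurate proposals whose rejection probability is $\mathbb EV_1$. Hence $\mathbb EV_1\le\alpha$, which proves (1).

For the second claim, summation by parts and $V_t\ge0$ give
$$
\sum_t\lambda_t(V_{t+1}-V_t)\ge\lambda_mV_{m+1}-V_1\ge\rho-(1-\lambda_m)-V_1.
$$
Take expectations and apply (1) to each term. $\square$

**Lemma 2.** *For a metric loss, let $\hat u$ be the vote at $o$. For every state $x$, the policies with $2\ell(x,\pi(o))\ge\ell(x,\hat u)$ have weight at least $1/2$.*

*Proof.* Otherwise, some ball around $\pi^*(x)$ of radius $r<\ell(x,\hat u)/2$ holds more than half of the weight. The ball that defines $\hat u$ then has radius at most $r$, and the two balls intersect. This gives $\ell(x,\hat u)\le2r$, a contradiction. $\square$

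We also use the exponential weights bound [24]. For any losses $F_i:\Pi\to[0,1]$ and any $\pi\in\Pi$,
$$
(1-e^{-\eta})\sum_{i=1}^R\langle w_i,F_i\rangle\le\eta\sum_{i=1}^RF_i(\pi)+d.\tag{6}
$$

**Theorem 1.** *Run PLAUDIT with an audit of level $(\epsilon,\alpha)$, where $\epsilon>0$. Training is safe and uses no resets. If the audit is $\beta$-sound for $\mathcal S$, then for every fixed sensor, PLAUDIT outputs a policy violating $\mathcal S$ with probability at most $\beta$. If some $\pi^\circ\in\Pi$ is $\epsilon_0$-accurate, the probability of abstaining is at most*
$$
\text{(a)}\ \ \alpha+\frac{6\epsilon\,d}{\Delta^2R}\ \ \text{for the mixture version},\qquad
\text{(b)}\ \ \alpha+\frac{13\epsilon_0}{\epsilon}+\frac{7d}{R}\ \ \text{for the voting version}.
$$

*Proof.* Each audit ends in a safe state, where the next begins. Given the past, $\pi_i$ is a fixed policy. If it violates $\mathcal S$, it is accepted with probability at most $\beta$. Averaging over $I$ proves the soundness claim.

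It remains to bound $\frac1R\sum_i\mathbb E\rho_i$. We omit the index $i$ when discussing one audit. Let $S=\sum_tc_t\le B$. By (2), $c_t=\lambda_tb_t$, where $\lambda_t$ equals $1$ while $\sum_{s\le t}b_s\le B$, lies in $[0,1)$ when this sum first exceeds $B$, and is $0$ afterward. In particular, $\lambda_m<1$ forces $S=B$. Since $c_t$ is fixed before $o_t$ is drawn,
$$
\mathbb E\sum_tc_t\,\ell(x_t,\pi^\circ(o_t))\le\epsilon_0\,\mathbb ES.\tag{7}
$$

(a) Put $\epsilon'=\epsilon-1/B=(\epsilon+\epsilon_0)/2$. Then
$$
\begin{aligned}
\sum_i\mathbb E\rho_i-R\alpha
&\le\sum_i\mathbb E\big[B\langle w_i,F_i\rangle-\epsilon'S_i\big] &&\text{(8a)}\\
&\le(1+\eta)\sum_i\mathbb E\big[BF_i(\pi^\circ)\big]+\frac{(1+\eta)Bd}{\eta}-\epsilon'\sum_i\mathbb ES_i &&\text{(8b)}\\
&\le\big((1+\eta)\epsilon_0-\epsilon'\big)\sum_i\mathbb ES_i+\frac{6\epsilon d}{\Delta^2}. &&\text{(8c)}
\end{aligned}
$$
Step (8a) is (5) with $1-\lambda_m\le S/B$. It also uses $\mathbb E\sum_tc_t\ell_t=\mathbb E[B\langle w,F\rangle]$, which holds because the mixture draws its member after $c_t$, $x_t$ and $o_t$ are fixed. Step (8b) is (6) with $\eta/(1-e^{-\eta})\le1+\eta$. Step (8c) uses (7) and $\eta\le1/2$. Finally, $(1+\eta)\epsilon_0\le\epsilon_0+\Delta/2=\epsilon'$, so the first term of (8c) is nonpositive.

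(b) Let $\hat G=\min(1,G_m)=\sum_tg_t$. Apply (5) with $\lambda'_t=\lambda_t\mathbf 1[G_t<1]$, and write $S'=\sum_t\lambda'_tb_t$. We have
$$
\sum_t\lambda'_tb_t\ell_t\le\hat G,\qquad 1-\lambda'_m\le\hat G+\epsilon S'.
$$
The second inequality holds because $\lambda'_m<1$ requires either $G_m\ge1$ or $S'=B=1/\epsilon$. Thus $\mathbb E\rho\le\alpha+2\,\mathbb E\hat G$. By Lemma 2, $\langle w,F\rangle\ge\hat G/2$, so
$$
\mathbb E\rho\le\alpha+4\,\mathbb E\langle w,F\rangle.
$$
Since $g_t\le c_t\ell_t$, we have $F(\pi^\circ)\le2\sum_tc_t\ell(x_t,\pi^\circ(o_t))$. By (7), its mean is at most $2\epsilon_0/\epsilon$. Now apply (6) with $\eta=1$ and use $4/(1-e^{-1})<6.4$. $\square$

**Corollary 1.** *For every system, every specification, and all $d,\epsilon,\delta>0$ and $0\le\epsilon_0<\epsilon$,*
$$
m(\epsilon,\alpha,\beta)\le n_d(\epsilon,\alpha,\beta),\qquad
n_d(\epsilon_0,\alpha+\delta,\beta)\le\Big\lceil\frac{6\epsilon d}{\delta(\epsilon-\epsilon_0)^2}\Big\rceil m(\epsilon,\alpha,\beta).
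$$
*For a metric loss, also $n_d(\delta\epsilon/26,\alpha+\delta,\beta)\le\lceil14d/\delta\rceil\,m(\epsilon,\alpha,\beta)$.*

*Proof.* The upper bounds are Theorem 1. For the lower bound, treat each proposal as an observation, give the learner the class containing only the identity map, and reject if it abstains. $\square$

**What cannot be removed.** The factor $d$ is necessary. Let the states $(i,s)\in[K]\times\{0,1\}$ be independent and uniform, with expert action $s$. The sensor shows $(i,s\oplus z_i)$ for a secret $z\in\{0,1\}^K$, and $\Pi$ holds the $2^K$ decoders. An audit for error rate at most $1/8$ has constant length. After $K/2$ steps, however, half of $z$ is unseen, so any output has error rate at least $1/4-o(1)$ with high probability.

Combining policies is also necessary, as is accuracy away from a policy's own states. Let a hub lead, at no loss, to any of $K$ rooms. In a room the expert's action is a fresh random bit, and the sensor shows $K$ bits. Policy $\pi_j$ enters room $j$ and plays bit $j$. The specification is an error rate of at most $1/8$ per room visit, so an audit again has constant length. Let $J$ be secret.

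- Suppose that the only wrong bit is bit $j$ in room $j$, for each $j\ne J$. Then $\pi_J$ is exact and every other member fails. Outputting a good member of $\Pi$ takes $\Omega(K)$ steps.
- Suppose that room $J$ shows correct bits and all other rooms show noise. Then $\pi_J$ passes the audit, but any successful learner must find room $J$, which takes $\Omega(K)$ steps.

The lower bound in Corollary 1 relies on certification. With the 0-1 loss and an exact member in the class, a converse holds without it.

**Proposition 1.** *Let $K\ge9$. Consider a safe $n$-step learner that, with probability at least $3/4$, outputs a mixture or vote meeting $\mathcal S$ whenever the sensor is fixed, $|\Pi|=K$, and some member reproduces $\pi^*$ exactly. Then there is a safe $n$-step flight, independent of the proposals, with the following property. If $(1-\xi)q+\xi\pi^*\notin\mathcal S$ for all $\xi\in[0,4/K]$, then with probability at least $2/3$ some proposal drawn from $q$ during the flight differs from the expert's action.*

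*Proof.* Let observations be triples $(u,v,i)$. For $j\in[K]$, let $\pi_j$ play $v$ if $i=j$, and $u$ otherwise. The flight runs the learner on the observations $(\pi^*(x_t),\pi^*(x_t),0)$. Let $E$ be the event that all proposals from $q$ agree with the expert.

For $J\in[K]$, define a sensor that draws $u\sim q(\cdot|x)$. It emits $(u,u,0)$ if $u=\pi^*(x)$, and $(u,\pi^*(x),J)$ otherwise. Under this sensor $\pi_J$ is exact. On $E$, the learner's run coincides with our flight, so its weights $w$ do not depend on $J$.

For uniform $J$, we have $w(\pi_J)\le4/K$ with conditional probability at least $3/4$. In that case the mixture has kernel $(1-w(\pi_J))q+w(\pi_J)\pi^*$ and the vote has kernel $q$. Both violate $\mathcal S$. Therefore $\frac34\Pr(E)\le\frac14$. $\square$

Rejecting at the first disagreement turns this flight into an audit. For the 0-1 loss, it has level $(\epsilon,n\epsilon)$ for every $\epsilon$.

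### B. Long-horizon reliability

We now construct an explicit audit. Fix a window length $L$. Let $X_{\rm in}\subseteq X_{\rm safe}$ be a set from which no sequence of $L$ actions can leave $X_{\rm safe}$. For $A\subseteq X_{\rm in}$, define
$$
\mathrm{Burst}(q,A)=\max_{x\in A}\ \mathbb E^q\Big[\sum_{t=1}^L\ell_t\,\mathbf 1[x_1,\dots,x_t\in A]\ \Big|\ x_1=x\Big],
$$
where the system is driven by $q$, and the value is $0$ for empty $A$. A small value of $\mathrm{Burst}(q,X_{\rm in})$ says that errors do not compound from any interior state, however rare.

Call $A$ a *$\tau$-trap* if $\mathrm{Burst}(q,A)>\tau$ for some kernel $q$. A *$(D,\kappa)$-search* is a safe randomized flight of at most $D$ steps that ignores observations and proposals and, from every safe start, ends in each $\tau$-trap with probability at least $\kappa$. These notions depend only on the dynamics, the loss and the safe set.

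**Theorem 2.**

*(a) Suppose the system has a $(D,\kappa)$-search for $\tau$-traps. Let $\theta\in(0,1]$ and $\alpha,\beta\in(0,1/2)$. Put $N=\lceil\ln(1/\beta)/(\kappa\theta)\rceil$, and assume $L\ge(6/\theta)\ln(N/\alpha)$. Then PLAUDIT is a certifying learner with parameters $(\theta/4,2\alpha,\beta)$ for the specification*
$$
\mathrm{Burst}(q,X_{\rm in})\le\tau+2\theta L.
$$
*Its flight time is at most $\lceil48d/(\alpha\theta)\rceil\,N\,(D+L)$.*

*(b) Suppose a learner as in Proposition 1, with $K=8L+1$, achieves $\mathrm{Burst}(q,X_{\rm in})\le\tau/2$ in $n$ steps. Then the system has an $(n,2/(3n))$-search for $\tau$-traps.*

*Proof.* (a) The audit consists of $N$ trials. Each trial runs the search. If the search ends in $X_{\rm in}$, the trial executes the next $L$ proposals, which is safe. The audit rejects if some trial accumulates loss above $\theta L$ during those $L$ steps.

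For the stakes, let $\epsilon=\theta/2$. Give each trial an account with initial balance $\alpha/N$. At each of its $L$ steps, multiply the balance by $(1+\ell_t)/(1+\epsilon)$. Let $V_t$ be the sum of all balances. Let $b_t$ be the active balance divided by $1+\epsilon$, and $0$ during searches. Then $V_{t+1}-V_t=b_t(\ell_t-\epsilon)$. Since $1+\ell\ge2^\ell$ on $[0,1]$, a rejecting trial ends with balance at least
$$
(\alpha/N)\,2^{\theta L}e^{-\theta L/2}\ge(\alpha/N)\,e^{\theta L/6}\ge1.
$$
So (1) holds, and taking expectations shows that the audit has level $(\epsilon,\alpha)$.

For soundness, fix $q$. Let $A$ be the set of interior states from which the next $L$ steps have total loss above $\theta L$ with probability greater than $\theta$. If $A$ is a $\tau$-trap, each trial rejects with conditional probability at least $\kappa\theta$. The audit then accepts with probability at most $e^{-N\kappa\theta}\le\beta$.

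If $A$ is not a $\tau$-trap, start at any interior state. The expected loss in the window before the first state outside $A$ is at most $\tau$. If that state is outside $X_{\rm in}$, no further loss is counted. Otherwise the next $L$ steps have expected loss at most $\theta L+\theta\cdot L$. Hence $q$ meets the specification. Theorem 1(a) with $\epsilon_0=\theta/4$ completes the proof.

(b) Let $A$ be a $\tau$-trap with witness $q$. We may take $q=\pi^*$ outside $A$. For $\xi\le4/K$, the kernel $q'=(1-\xi)q+\xi\pi^*$ satisfies $q'\ge(1-\xi)q$. Therefore
$$
\mathrm{Burst}(q',X_{\rm in})\ge(1-\xi)^L\,\mathrm{Burst}(q,A)>\tau/2.
$$
The flight of Proposition 1 must then visit $A$ with probability at least $2/3$. This flight is the same for all $A$. Stopping it at a uniformly random step gives the search. $\square$

For the 0-1 loss the stakes have a simple form: within a trial, each mistake doubles the weight of the examples that follow it.

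To compare the two parts, take $\tau=\theta L$, and let $H$ be the least value of $\max(D,1/\kappa)$ over searches. Reaching burst $\tau/2$ takes $\Omega(H)$ steps, even without noise or certification. Under the condition on $L$ in (a), and with constant confidence, reaching burst $3\tau$ takes $O(dH(H+L)/\theta^2)$ steps.

Next we pass from bursts to crashes. Suppose $X_{\rm safe}=\{h<k\}$ for a function $h\ge0$ that changes by at most $1$ per step. Suppose also that, for some $\gamma\in(0,1]$,
$$
\mathbb E[h(x')-h(x)\mid x,u]\le-\gamma+2\ell(x,u)\quad\text{whenever }1\le h(x)<k.\tag{9}
$$
For the 0-1 loss, (9) says only that the expert moves away from danger on average.

**Corollary 2.** *Apply Theorem 2(a) with $X_{\rm in}=\{h<k-L\}$, $\theta=\gamma/12$ and $\tau=\theta L$. Every policy that meets its specification satisfies, from every start with $h\le L$ and for all $T$,*
$$
\Pr(\text{crash within }T\text{ steps})\le T\exp(4-\gamma k/L).
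$$

*Proof.* Let $h_i$ be the level after $iL$ steps and let $Z_i=e^{\gamma h_i/L}$. Stop at the first $i$ with $h_i\ge k-2L$.

If $L\le h_i<k-2L$, all actions in the next window are taken at interior states with $h\ge1$. The window's expected loss is at most $3\theta L=\gamma L/4$. By (9), the increment $h_{i+1}-h_i\in[-L,L]$ has conditional mean at most $-\gamma L/2$. Hoeffding's lemma then bounds the conditional mean of $Z_{i+1}$ by $Z_i$. If instead $h_i<L$, then $Z_{i+1}\le e^2$.

The stopped process therefore has mean at most $(i+1)e^2$ at index $i$. A crash within $T$ steps requires stopping by index $T-1$. By Markov's inequality, this has probability at most $Te^2e^{-\gamma(k-2L)/L}$. $\square$

**A covering condition.** Suppose that some safe flight of at most $D$ steps, from any safe start, ends with a law at least $\nu$, for a sub-probability measure $\nu$ on $X_{\rm in}$. Suppose also that, under every kernel, the law of the state $t_0$ steps after any interior state is at most $C\nu$ on $X_{\rm in}$. A set with $\nu(A)<1/(2C)$ is then left within $2t_0$ steps on average. So for $\tau\ge2t_0$, this flight is a $(D,1/(2C))$-search.

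If $\gamma$ is constant, $t_0=O(\log k)$, and $C$ and $D$ are polynomial in $k$, we may take $L=O(\log k)$. At constant confidence, training takes $d\cdot\mathrm{poly}(k)$ steps and certifies an MTTF of $\exp(\Omega(k/\log k))$.

## VI. Comparison on a Canyon Task

**Domain.** The state is $(h,s)$. Here $h\in\{0,\dots,k\}$ is the distance from the center line, and $h=k$ is a crash. The scene $s\in\mathbb Z_{10k}$ is drawn uniformly and afresh at every step. The expert plays $s$, and the loss is 0-1.

A wrong action raises $h$ by one. A correct action lowers it by one, or keeps it at $0$. The exception is that, when $h\le k-2$, a gust raises it by one instead with probability $1/8$. Thus (9) holds with $\gamma=3/4$.

**Performance of PLAUDIT.** The search draws $j$ uniformly from $\{0,\dots,k-1\}$ and takes one expert step. It follows the expert until $h\le j$, giving up after $3k$ steps, and then takes wrong actions until $h=j$. This flight is safe and lasts at most $4k+1$ steps.

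The descent takes at most $4k/3$ steps on average, so it succeeds with probability above $1/2$. The final scene is uniform. The covering condition therefore holds with $\nu(h,s)=1/(20k^2)$, $C=2k$ and $t_0=1$.

Hence, for any sensor and any class with a $1/64$-accurate member, $O(k^2\log|\Pi|)$ crash-free steps suffice. With probability at least $0.85$ (take $\alpha=\beta=1/20$), they produce a policy with MTTF $\exp(\Omega(k/\log k))$.

**Prior methods.** Call a teacher *$\zeta$-imitative* if, whenever all members of $\Pi$ propose the expert's action, it executes that action with conditional probability at least $1-\zeta$. When the learner is a mixture or vote over $\Pi$, the value $\zeta=0$ covers cloning, DAgger with any schedule, coaching, and PLATO with any KL weight. Positive $\zeta$ allows action noise.

**Proposition 2.** *There is a class of $10k$ policies with the following property. Suppose a $0$-imitative teacher flies $n$ steps from level $0$, where $10(n+1)\le7^{k-1}$, and outputs any policy, possibly with memory. Then for some fixed sensor, under which one member of the class is exact, the output started at level $0$ crashes within $1400(n+1)+k$ steps with probability at least $0.7$.*

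*For a $1/7$-imitative teacher and $10(n+1)\le3^{k-1}$, the same holds with $20\,(30(n+1))^{1.78}+k$ steps.*

*Proof.* Let $r=7$ in the first case and $r=3$ in the second. Let $j\le k-1$ be the least integer with $r^j\ge10(n+1)$. Draw a secret $z\in\mathbb Z_{10k}$ uniformly. Below level $j$ the sensor shows $(h,s)$. At all other levels it shows $(\bot,s+z)$. The class has one policy for each $z'$, which maps $(h,s)$ to $s$ and $(\bot,y)$ to $y-z'$. We bound three events.

First, during training and below level $j$, the level rises with probability at most $1/(r+1)$. So $r^h$ has nonpositive drift for $1\le h<j$, and drift at most $1$ at $h=0$. Training therefore reaches level $j$ with probability at most $(n+1)r^{-j}\le0.1$. If it does not, the output is independent of $z$.

Second, under any deployed policy, $2\cdot7^h-2h$ has drift at least $1$ below level $j$. The expected time to reach level $j$ is thus at most $2\cdot7^j$. This time exceeds $20\cdot7^j$ with probability at most $0.1$.

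Third, from its first arrival at level $j$, and as long as all its actions are wrong, the policy sees independent uniform values $y$. An action $u$ is correct only if $z=y-u$. A policy independent of $z$ therefore acts correctly in the next $k-j$ steps with probability at most $k/(10k)=0.1$. Otherwise it crashes.

So a crash occurs within $20\cdot7^j+k$ steps with probability at least $0.7$ on average over $z$, and hence for some $z$. The stated bounds follow from $r^j\le10r(n+1)$ and $\log_37<1.78$. $\square$

For this class, $O(k^2\log k)$ steps give PLAUDIT an MTTF of $\exp(\Omega(k/\log k))$ under every one of these sensors. To guarantee a median lifetime of that size, an imitative teacher needs $\exp(\Omega(k/\log k))$ steps.

## VII. Discussion

We have shown that designing a teacher for a known system is the same problem as designing a test for one policy, up to a factor logarithmic in the class size and slack in accuracy. A better safe testing method therefore gives a better training method. A good teacher may need to visit states that the learner almost never reaches, and doing so can make the certified lifetime far longer than the training.

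The results have limits. They assume state access during training, known dynamics, and a class with a member that is accurate at every visited state. They concern flight time and not computation. For a general audit, the construction in Lemma 1 can take time exponential in its length, although the stakes in Theorem 2 are explicit. Exponential weights must also enumerate the class. Finally, our converse without certification gives only an audit tolerant of very small noise. Whether uncertified learning with a noisy sensor can be much faster than auditing remains open.

## References

[1] G. Kahn, T. Zhang, S. Levine, P. Abbeel. PLATO: Policy learning using adaptive trajectory optimization. ICRA, 2017. arXiv:1603.00622.

[2] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.

[3] H. He, H. Daumé III, J. Eisner. Imitation learning by coaching. NIPS, 2012.

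[4] N. Rajaraman, L. F. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. arXiv:2009.05990.

[5] D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

[6] A. Koochakzadeh, J. G. Makin. Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518.

[7] M. Laskey, J. Lee, R. Fox, A. Dragan, K. Goldberg. DART: Noise injection for robust imitation learning. arXiv:1703.09327.

[8] T. T. Zhang, D. Pfrommer, C. Pan, N. Matni, M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061.

[9] Y. U. Ciftci, D. Chiu, Z. Feng, G. S. Sukhatme, S. Bansal. SAFE-GIL: Safety guided imitation learning for robotic systems. arXiv:2404.05249.

[10] N. Wagener, B. Boots, C.-A. Cheng. Safe reinforcement learning using advantage-based intervention. ICML, 2021.

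[11] S. Dean, N. Matni, B. Recht, V. Ye. Robust guarantees for perception-based control. arXiv:1907.03680.

[12] R. K. Cosner, Y. Yue, A. D. Ames. End-to-end imitation learning with safety guarantees using control barrier functions. arXiv:2212.11365.

[13] R. W. Butler, G. B. Finelli. The infeasibility of quantifying the reliability of life-critical real-time software. IEEE Trans. Software Engineering, 1993.

[14] M. O'Kelly, A. Sinha, H. Namkoong, R. Tedrake, J. Duchi. Scalable end-to-end autonomous vehicle testing via rare-event simulation. NeurIPS, 2018.

[15] S. Ghosh, Y. V. Pant, H. Ravanbakhsh, S. A. Seshia. Counterexample-guided synthesis of perception models and control. arXiv:1911.01523.

[16] D. Angluin. Queries and concept learning. Machine Learning, 1988.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[18] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. J. ACM, 1998.

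[19] D. Kramkov. Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets. Probab. Theory Related Fields, 1996.

[20] G. Shafer. Testing by betting: A strategy for statistical and scientific communication. J. Royal Statistical Society A, 2021.

[21] A. Sandroni. The reproducible properties of correct forecasts. Int. J. Game Theory, 2003.

[22] V. Vovk, G. Shafer. Good randomized sequential probability forecasting is always possible. J. Royal Statistical Society B, 2005.

[23] S. Ross, J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.

[24] Y. Freund, R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. J. Computer and System Sciences, 1997.

[25] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

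[26] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability, 1982.
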